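# When Does Optimal Transport Align Unpaired Causal Representations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unpaired domains that share a linear non-Gaussian causal representation have an identifiable joint distribution, yet in practice such domains are often aligned by optimal transport. We ask whether transport finds the shared variables when each domain also has variables of its own. First, we give conditions under which the inner-product Gromov–Wasserstein and Procrustes–Wasserstein problems between the whitened domains can be solved exactly. Every optimal coupling pairs the independent components by a linear assignment and is monotone on each pair. We then consider $\ell$ shared variables and $k\le\ell$ specific variables per domain, with error distributions drawn from a family with $p$ shape parameters. For $p=1$, the expected fraction of recovered shared variables is asymptotically $\frac23\cdot\frac45\cdots\frac{2k}{2k+1}$, however large $\ell$ is. For $p=2$, it tends to one if and only if $k=o(\ell/\log\ell)$. For $p\ge3$, it tends to one if and only if $k=o(\ell)$.

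## 1 Introduction

Many single-cell assays destroy the cell, so different modalities are measured on different cells. Integrating the modalities then means choosing a coupling of their distributions. A popular choice is the coupling that best preserves geometry, as measured by the Gromov–Wasserstein or the Procrustes–Wasserstein objective (Mémoli, 2011; Grave et al., 2019; Demetci et al., 2022).

Sturma et al. (2023) introduced a model in which there is a correct coupling. Each domain is a linear image of shared and domain-specific latent variables, which follow a linear structural equation model. If the error distributions are non-symmetric and pairwise different up to sign, the joint distribution can be found by running independent component analysis (ICA) in each domain and matching equal distributions. The authors note that earlier integration methods, including those based on transport, come without such guarantees.

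Their model allows us to ask what transport actually does. Without domain-specific variables, the whitened domains are isometric and transport is correct. One might expect it to remain nearly correct when a thousand variables are shared and only one per domain is not. We show that this depends on the number of parameters in which the error distributions differ. Our contributions are:

1. We reduce the inner-product Gromov–Wasserstein and Procrustes–Wasserstein problems between non-Gaussian product measures exactly to a linear assignment problem, under a condition that does not depend on the dimension.
2. We determine how many domain-specific variables transport tolerates before it loses a positive fraction of the $\ell$ shared ones. The answer is none, $o(\ell/\log\ell)$ and $o(\ell)$ for one, two and at least three shape parameters, respectively.
3. We show that, with $o(\ell)$ domain-specific variables, the same classification holds for the usual Gromov–Wasserstein objective with squared Euclidean distances.

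The main difficulty is that transport is not told the independent components. It searches over all couplings and all rotations, and mixing components can lower the objective (Example B.2). An approximation within a constant factor would not determine the optimal assignment. We therefore split each pair of nearby quantile functions into a common part and two monotone remainders, and use this to show that mixing costs more than it gains.

Section 2 describes the setup. Section 3 characterizes optimal couplings, and Section 4 derives the recovery thresholds. The Appendix contains all proofs and a discussion of the assumptions.

**Unpaired Alignment.** Gulrajani and Hashimoto (2022) study domains that are linear images of each other. Syrota et al. (2026) show that Gromov–Wasserstein recovers the alignment of isomorphic latent spaces without symmetries. Even et al. (2024) treat a point cloud and a noisy rotated copy of it. Closest to our setting, Timilsina et al. (2024) allow domain-specific variables and identify the shared ones by exactly matching projections of the known shared dimension. We study the minimizer of the transport objective on the full domains, where an exact match is impossible.

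**Exact Solutions.** The inner-product Gromov–Wasserstein problem has been solved on the line (Vayer, 2020; Gong et al., 2026). It has also been solved for centered Gaussian measures, where principal axes are paired by the rank of their eigenvalues (Delon et al., 2022; Dandapanthula et al., 2025). Dumont et al. (2025) prove that optimal maps exist more generally. In our problem both covariance matrices are the identity, so the solution depends entirely on non-Gaussianity. We know of no earlier exact solution for non-isometric, non-Gaussian product measures in arbitrary dimension.

**ICA and Random Matching.** Laplante et al. (2026) and Jha et al. (2026) use the Wasserstein distance to the Gaussian as an ICA contrast within one domain. Our tools include a quantitative form of the Darmois–Skitovich theorem, which we derive from a classical regression argument (see Kagan et al., 1973), and the matching theorem of Ajtai et al. (1984). The failure that we describe rests on a familiar fact: strictly convex costs move mass that two measures have in common (see Gangbo and McCann, 1996). Here this happens in the space of error distributions.

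**Notation.** A distribution is *standardized* if it has mean zero and variance one. We write $q_P$ for the quantile function of $P$ and $-P$ for its reflection. The quadratic Wasserstein distance is $W_2$, so that $W_2(P,Q)=\|q_P-q_Q\|_2$ on the line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $\lesssim$ and $\asymp$ never depend on $\ell$ or $k$.

## 2 Setup

We consider the model of Sturma et al. (2023) with two domains. The latent nodes are split into a set $\mathcal L$ of $\ell$ shared nodes and sets $I_1,I_2$ of $k$ domain-specific nodes each. Let $S_e=\mathcal L\cup I_e$ and $s=\ell+k$. The data follow

$$Z=AZ+\varepsilon,\qquad X^e=G^eZ_{S_e},\quad e=1,2.$$

Here $A$ is supported on an acyclic graph with no edges between the three sets, and the errors $\varepsilon_i\sim P_i$ are independent and standardized. Only the marginal distributions of $X^1$ and $X^2$ are observed. They determine the joint distribution under two conditions.

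- **(C1)** $P_i\ne P_j$ for $i\ne j$, and $P_i\ne-P_j$ for all $i,j$.
- **(C2)** Both matrices $G^e$ have full column rank.

Since $G^e$ can distort distances arbitrarily, we whiten each domain first. By (C2), this gives a vector in $\mathbb R^s$ that equals $\varepsilon_{S_e}$ up to an unknown orthogonal matrix. All objectives below are invariant under these matrices. We may therefore regard a coupling $\pi$ of the domains as a joint distribution of a copy $\xi$ of $\varepsilon_{S_1}$ and a copy $\zeta$ of $\varepsilon_{S_2}$. The singular values of $C=\mathbb E_\pi[\xi\zeta^\top]$ are the canonical correlations of the domains.

**Definition 2.1.** Let $f:[0,1]\to\mathbb R$ be continuous and convex, twice continuously differentiable on $[0,1)$, with $f(0)=0$ and $f'(0)=1$. The *alignment loss* is

$$\Phi(\pi)=\operatorname{tr}f(I-CC^\top).$$

A coupling is *optimal* if it minimizes $\Phi$.

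**Example 2.2.** Let $(\xi',\zeta')$ be an independent copy of $(\xi,\zeta)$. For $f(x)=x$, we obtain the inner-product Gromov–Wasserstein objective

$$\Phi(\pi)=\tfrac12\,\mathbb E\big(\langle\xi,\xi'\rangle-\langle\zeta,\zeta'\rangle\big)^2.$$

For $f(x)=2-2\sqrt{1-x}$, we obtain the Procrustes–Wasserstein objective $\Phi(\pi)=\min_O\mathbb E|\xi-O\zeta|^2$, with $O$ orthogonal. This spectral view of the two objectives follows Alvarez-Melis et al. (2019).

We fix $f$ from now on. For $k\ge1$ the true joint distribution is never optimal, because correlating the domain-specific errors lowers the loss. The most we can ask is that the shared part be right.

**Definition 2.3.** A coupling *recovers* the shared node $i\in\mathcal L$ if $\xi_i=\zeta_i$ almost surely.

All shared nodes are recovered if and only if the two domains are coupled through the same value of $Z_{\mathcal L}$.

## 3 Optimal Couplings

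In this section, $\xi$ and $\zeta$ are any two vectors in $\mathbb R^s$ with independent coordinates $\xi_i\sim P_i$ and $\zeta_j\sim Q_j$. Let $\omega(u)=-\log(u(1-u))$, and define the possibly infinite distance

$$\varrho(P,Q)=\sup_{0<u<1}\frac{|\log q_P'(u)-\log q_Q'(u)|}{\omega(u)}.$$

The weight $\omega$ allows nearby distributions to have different tail exponents.

**Definition 3.1.** A set $\mathcal P$ of standardized non-Gaussian distributions is *regular* if its quantile functions have continuous positive derivatives, its fourth moments are bounded, and it is compact with respect to $\varrho$.

The largest absolute correlation between variables with distributions $P$ and $Q$, and the resulting loss, are

$$c(P,Q)=\max_{\pm}\int_0^1q_P\,q_{\pm Q},\qquad \Delta(P,Q)=f\big(1-c(P,Q)^2\big).$$

We write $\Delta_{ij}=\Delta(P_i,Q_j)$.

**Definition 3.2.** An *assignment coupling* for a bijection $\sigma$ is a coupling in which each $\zeta_{\sigma(i)}$ is a monotone function of $\xi_i$ that attains the absolute correlation $c(P_i,Q_{\sigma(i)})$. Its loss is $\sum_i\Delta_{i\sigma(i)}$. A bijection minimizing this sum is an *optimal assignment*.

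Our first main result is the following.

**Theorem 3.3.** *For every regular set $\mathcal P$ there is $\lambda>0$ such that, for all $s$ and all $P_i,Q_j\in\mathcal P$,*

$$\min_\sigma\sum_{i}\min\{\Delta_{i\sigma(i)},\lambda\}\ \le\ \min_\pi\Phi(\pi)\ \le\ \min_\sigma\sum_{i}\Delta_{i\sigma(i)}.\tag{1}$$

*Suppose that every minimizer of the left-hand side satisfies $\Delta_{i\sigma(i)}<\lambda$ for all $i$. Then equality holds throughout (1), and the optimal couplings are exactly the assignment couplings of the optimal assignments.*

The hypothesis holds whenever the right-hand side is smaller than $\lambda$. However, it only restricts individual pairs, so the total loss may grow with $s$. Under this hypothesis, transport implicitly performs ICA in both domains, just like the first step of Sturma et al. (2023). The two methods differ in how they match the components.

## 4 Recovery of the Shared Variables

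We now take the error distributions from a standardized family $(P_t)_{t\in T}$, where $T=[0,1]^p$. We write $q_t$ for the quantile functions and assume the following.

- **(F1)** (Regularity.) Each $q_t$ has a continuous positive derivative, and $t\mapsto P_t$ is continuous with respect to $\varrho$.
- **(F2)** (Different distributions.) $P_t\ne P_{t'}$ for $t\ne t'$, and $P_t\ne-P_{t'}$ for all $t,t'$.
- **(F3)** (No redundant parameters.) The map $t\mapsto q_t\in L^4(0,1)$ is continuously differentiable, with linearly independent partial derivatives.

Log-normal and Weibull families qualify, and there are examples for every $p$; see Example B.1. Node $i$ has parameter $t_i$. We take these parameters to be distinct, so that (C1) holds.

An assignment coupling for $\sigma:S_1\to S_2$ recovers $i\in\mathcal L$ if $\sigma(i)=i$. Otherwise it makes $\xi_i$ and $\zeta_i$ independent.

**Theorem 4.1.** *Assume (F1)–(F3). There is $\tau>0$ with the following property. If the empirical distributions of $(t_i)_{i\in S_1}$ and $(t_i)_{i\in S_2}$ are both within $W_2$-distance $\tau$ of the uniform distribution on $T$, then the optimal couplings are exactly the assignment couplings of the optimal assignments. If $p=1$, the optimal coupling is unique and pairs the $j$th smallest parameter in $S_1$ with the $j$th smallest in $S_2$, for every $j$.*

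**Example 4.2.** Let $p=k=1$. Give the shared nodes the parameters $j/(\ell+1)$ for $1\le j\le\ell$, and give the two domain-specific nodes the parameters $0$ and $1$. For large $\ell$, the optimal coupling shifts every node to its neighbor and recovers no shared node. Its loss is nevertheless $O(1/\ell)$. Thus an almost perfect alignment can be wrong on every variable of an identifiable model.

The second main result describes typical models.

**Theorem 4.3.** *Assume (F1)–(F3), and let the parameters of all nodes be independent and uniform on $T$. Let $\ell\to\infty$ with $1\le k=k(\ell)\le\ell$. Let $F$ be the fraction of shared nodes recovered by any measurable choice of optimal coupling.*

1. *If $p=1$, then $\displaystyle\mathbb EF=\prod_{j=1}^k\frac{2j}{2j+1}+o(1)$.*
2. *If $p=2$, then $\mathbb EF\to1$ if and only if $k=o(\ell/\log\ell)$.*
3. *If $p\ge3$, then $\mathbb EF\to1$ if and only if $k=o(\ell)$.*

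The result holds for every causal graph and all mixing matrices allowed in Section 2. For $p=1$, a single domain-specific variable per domain costs one third of the shared variables on average. The product decays like $\sqrt{\pi/(4k)}$. By comparison, the population algorithm of Sturma et al. (2023) almost surely recovers every shared node in all three cases.

**Remark 4.4.** An assignment coupling defines a map from the first domain to the second. Under the true joint distribution, this map predicts each recovered coordinate exactly and each other coordinate by an independent copy. Its mean squared error in whitened coordinates is therefore $2k+2\ell(1-F)$, whereas predicting zero has error $\ell+k$. For $p=1$ and $k\ge3$, the product in Theorem 4.3 is at most $16/35<1/2$. For large $\ell$, translation by transport is then worse on average than ignoring the input.

The usual Gromov–Wasserstein objective

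$$\mathrm{GW}(\pi)=\mathbb E\big(|\xi-\xi'|^2-|\zeta-\zeta'|^2\big)^2$$

is not a function of $C$ alone. We do not determine its minimizers exactly, but we can determine when they succeed.

**Theorem 4.5.** *In the setting of Theorem 4.3, suppose that $k=o(\ell)$. Let $\bar\rho=\ell^{-1}\sum_{i\in\mathcal L}\mathbb E_\pi[\xi_i\zeta_i]$ for any measurable choice of minimizer $\pi$ of $\mathrm{GW}$. Then $\mathbb E\bar\rho\to1$ if and only if either $p\ge3$, or $p=2$ and $k=o(\ell/\log\ell)$.*

## 5 Discussion

Identifiability requires only that the error distributions be different. Transport also needs them to differ in enough directions. It avoids the cost of pairing two unrelated domain-specific variables by passing through a chain of shared variables with intermediate distributions. With one parameter, the chain contains every shared variable between its ends. With more parameters, a few chains leave most shared variables untouched.

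Our results concern global, unregularized optima at the population level, for whitened domains with equally many latent variables. The constants $\lambda$ and $\tau$ come from compactness and are not explicit. Unequal latent dimensions, finite samples and partial transport remain open.

## References

- Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4.
- Alvarez-Melis, D., Jegelka, S., and Jaakkola, T. (2019). Towards optimal transport with global invariances. *AISTATS*.
- Dandapanthula, S., Podkopaev, A., Kasiviswanathan, S. P., Ramdas, A., and Goldfeld, Z. (2025). Optimal transportation and alignment between Gaussian measures. arXiv:2512.03579.
- Delon, J., Desolneux, A., and Salmona, A. (2022). Gromov–Wasserstein distances between Gaussian distributions. *J. Appl. Probab.*, 59.
- Demetci, P., Santorella, R., Sandstede, B., Noble, W. S., and Singh, R. (2022). SCOT: Single-cell multi-omics alignment with optimal transport. *J. Comput. Biol.*, 29.
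- Dumont, T., Lacombe, T., and Vialard, F.-X. (2025). On the existence of Monge maps for the Gromov–Wasserstein problem. *Found. Comput. Math.*
- Even, M., Ganassali, L., Maier, J., and Massoulié, L. (2024). Aligning embeddings and geometric random graphs. *NeurIPS*.
- Gangbo, W. and McCann, R. J. (1996). The geometry of optimal transportation. *Acta Math.*, 177.
- Gong, X., Rioux, G., and Goldfeld, Z. (2026). Sliced inner product Gromov–Wasserstein distances. arXiv:2605.08546.
- Grave, E., Joulin, A., and Berthet, Q. (2019). Unsupervised alignment of embeddings with Wasserstein Procrustes. *AISTATS*.
- Gulrajani, I. and Hashimoto, T. (2022). Identifiability conditions for domain adaptation. *ICML*.
- Jha, A., Besserve, M., and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.
- Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
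- Laplante, F., Ambroise, C., and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
- Ledoux, M. (2017). On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI*, 457.
- Mémoli, F. (2011). Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11.
- Sturma, N., Squires, C., Drton, M., and Uhler, C. (2023). Unpaired multi-domain causal representation learning. *NeurIPS*. arXiv:2302.00993.
- Syrota, S., Lopez i Serrano, A., Franck, J., and Hauberg, S. (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.
- Timilsina, S., Shrestha, S., and Fu, X. (2024). Identifiable shared component analysis of unpaired multimodal mixtures. *NeurIPS*. arXiv:2409.19422.
- Vayer, T. (2020). *A Contribution to Optimal Transport on Incomparable Spaces*. PhD thesis.

## A Proofs

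### A.1 Optimal Couplings

Every row and column of $C$ has norm at most one. Hence the entries with $C_{ij}^2>1/2$, which we call *large*, lie in distinct rows and columns. In particular, some bijection passes through all of them. We begin with an auxiliary form of the Darmois–Skitovich theorem.

**Lemma A.1.** *Let $\mathcal K$ be a $W_2$-compact set of standardized non-Gaussian distributions. There is $\theta\in(0,1)$ such that the following holds for every $s$. Suppose that $\xi$ and $\zeta$ each have independent coordinates with distributions in $\mathcal K$, and that $\sigma$ passes through all large entries of $C=\mathbb E[\xi\zeta^\top]$. Then*

$$\sum_i\sum_{j\ne\sigma(i)}C_{ij}^2\le(1-\theta)\sum_i\big(1-C_{i\sigma(i)}^2\big).$$

*Proof.* Let $R=\xi-C\zeta$ and $R'=\zeta-C^\top\xi$. Then $\mathbb E|R|^2=\mathbb E|R'|^2=\Lambda$, where $\Lambda=s-\|C\|_F^2$. Let $\varphi_i$, $\psi_j$ and $\chi_{ij}$ be the characteristic functions of $\xi_i$, $\zeta_j$ and $(C\zeta)_i-C_{ij}\zeta_j$. Fix $|t|\le1$ and put

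$$a_{ij}=\mathbb E\big[R'_je^{\mathrm it\xi_i}\big],\qquad b_{ij}=\mathbb E\big[\zeta_j(e^{\mathrm it\xi_i}-e^{\mathrm it(C\zeta)_i})\big].$$

After centering, the variables $e^{\mathrm it\xi_i}$ are orthogonal with norm at most one. The $\zeta_j$ are orthonormal. Bessel's inequality thus gives $\sum_i|a_{ij}|^2\le\|R'_j\|_2^2$ and $\sum_j|b_{ij}|^2\le\|R_i\|_2^2$.

Write $\rho=C_{ij}$. Computing $\mathbb E[\zeta_je^{\mathrm it\xi_i}]$ in two ways, by independence within $\xi$ and within $\zeta$, yields

$$-\mathrm i\rho\,\varphi_i'(t)+a_{ij}=-\mathrm i\,\psi_j'(\rho t)\chi_{ij}(t)+b_{ij}.$$

Multiply by $\psi_j(\rho t)$. Since $|\psi_j(\rho t)\chi_{ij}(t)-\varphi_i(t)|\le\|R_i\|_2$ and $|\psi_j'(\rho t)|\le|\rho|$, we obtain

$$\big|\rho\,\varphi_i'(t)\psi_j(\rho t)-\varphi_i(t)\psi_j'(\rho t)\big|\le|a_{ij}|+|b_{ij}|+|\rho|\,\|R_i\|_2.\tag{2}$$

For $P,Q\in\mathcal K$ with characteristic functions $\varphi_P,\varphi_Q$, define

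$$H_{P,Q,\rho}(t)=\varphi_P'(t)\varphi_Q(\rho t)-t\varphi_P(t)\int_0^1\varphi_Q''(\rho tv)\,dv.$$

The left-hand side of (2) equals $|\rho H_{P_i,Q_j,\rho}(t)|$. Squaring and summing gives

$$\sum_{i,j}C_{ij}^2\,|H_{P_i,Q_j,C_{ij}}(t)|^2\le9\Lambda.$$

The same holds with $P_i$ and $Q_j$ exchanged. By continuity and compactness, the minimum

$$\kappa=\min_{P,Q\in\mathcal K,\ \rho^2\le1/2}\ \int_{-1}^1\big(|H_{P,Q,\rho}|^2+|H_{Q,P,\rho}|^2\big)\,dt$$

is attained.

Suppose that $\kappa=0$, with minimizer $(P,Q,\rho)$. Near zero, the function $h_P(t)=\varphi_P'(t)/(t\varphi_P(t))$ extends continuously with $h_P(0)=-1$. The vanishing of both integrands says that $h_P(t)=h_Q(\rho t)$ and $h_Q(t)=h_P(\rho t)$. Hence $h_P(t)=h_P(\rho^{2n}t)$ for all $n$, so $h_P=-1$ and $\varphi_P(t)=e^{-t^2/2}$ near zero. Then $P$ has the Gaussian moments and is Gaussian, a contradiction.

Thus $\kappa>0$. The left-hand side $\Sigma$ of the claimed inequality involves no large entries, so

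$$\Sigma\le\frac{36}{\kappa}\Lambda=\frac{36}{\kappa}\Big(\sum_i(1-C_{i\sigma(i)}^2)-\Sigma\Big).$$

The claim follows with $\theta=\kappa/(36+\kappa)$. ∎

*Proof of Theorem 3.3.* Assignment couplings give the upper bound. We prove the lower bound and the case of equality in five steps.

*Step 1: Constants.* We may enlarge $\mathcal P$ by its reflections. On $\mathcal P$, convergence in $\varrho$ implies convergence in $W_2$. Indeed, the functions $q_P-q_P(1/2)$ converge pointwise and are bounded in $L^4$, so they converge in $L^2$, and so do their centered versions $q_P$. By compactness, the two distances are uniformly equivalent on $\mathcal P$. Hence there is a positive function $\eta=\eta(\delta)$, tending to zero with $\delta$, such that $W_2(P,Q)^2\le2\delta$ implies $\varrho(P,Q)\le\eta$.

Let $M^4\ge3$ bound the fourth moments in $\mathcal P$. Let $\mathcal K$ consist of the standardized distributions with $L^4$-norm at most $4M$ whose $W_2$-distance to $N(0,1)$ is at least half that of $\mathcal P$. This set is $W_2$-compact and excludes the Gaussian. Take $\theta$ from Lemma A.1, and note that it does not depend on $\delta$. Finally, put

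$$m(u)=e^{2\eta\omega(u)}-1,\qquad\gamma=4M\|m\|_4.$$

By dominated convergence, $\gamma\to0$ as $\delta\to0$. Below, $\delta$ is sufficiently small in terms of $\mathcal P$ and $f$ only.

*Step 2: Common parts.* Fix any coupling. Permute the coordinates of $\zeta$ and change their signs so that all large entries of $C$ are diagonal and $C_{ii}\ge0$. Let $\mathcal A=\{i:C_{ii}^2\ge1-\delta\}$ and $c_i=\int q_{P_i}q_{Q_i}\ge C_{ii}$. Define

$$g_i=\begin{cases}c_i^2-C_{ii}^2,&i\in\mathcal A,\\1-C_{ii}^2,&i\notin\mathcal A,\end{cases}\qquad g=\sum_ig_i.$$

Let $i\in\mathcal A$. Then $W_2(P_i,Q_i)^2=2-2c_i\le2\delta$, so $\varrho(P_i,Q_i)\le\eta$. Define $w_i$ by $w_i'=e^{-\eta\omega}q_{P_i}'$ and $\int w_i=0$. Both $q_{P_i}'/w_i'$ and $q_{Q_i}'/w_i'$ lie between $1$ and $1+m$. Therefore

$$q_{P_i}=w_i+x_i,\qquad q_{Q_i}=w_i+y_i$$

with centered nondecreasing functions $x_i,y_i$. The function $m$ is convex, so its maximum on an interval is attained at an endpoint. It follows that

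$$|x_i(u)-x_i(u')|,\ |y_i(u)-y_i(u')|\ \le\ \big(m(u)+m(u')\big)\,|w_i(u)-w_i(u')|.\tag{3}$$

The increments of $w_i$ are dominated by those of $q_{P_i}$. Taking $u,u'$ independent and uniform gives $\|w_i\|_4\le2M$ and $v_i:=\|w_i\|_2\le1$. In the same way, (3) and Hölder's inequality give $\|x_i\|_2\le\gamma$. Thus $v_i\ge1-\gamma$ and $\|w_i/v_i-q_{P_i}\|_2\le2\gamma$. For small $\delta$, the distribution with quantile function $w_i/v_i$ lies in $\mathcal K$.

Write $\xi_i=q_{P_i}(U_i)$ and $\zeta_i=q_{Q_i}(V_i)$ with uniform variables $U_i,V_i$, and put

$$e_i=\mathbb E\big(w_i(U_i)-w_i(V_i)\big)^2.$$

The bilinear form $(a,b)\mapsto\int ab-\mathbb E[a(U_i)b(V_i)]$ is nonnegative on nondecreasing functions, by the rearrangement inequality. Expanding it at $(w_i+x_i,w_i+y_i)$ and keeping only the term $(w_i,w_i)$ gives $c_i-C_{ii}\ge e_i/2$. Since $c_i+C_{ii}\ge2(1-\delta)$,

$$(1-\delta)e_i\le g_i\le\delta\qquad(i\in\mathcal A).\tag{4}$$

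*Step 3: Mixing of the common parts.* Let $\tilde\xi_i=w_i(U_i)$ and $\tilde\zeta_i=w_i(V_i)$ for $i\in\mathcal A$, and leave the other coordinates unchanged. Each of $\tilde\xi$ and $\tilde\zeta$ has independent coordinates. Let $\tilde C$ be their cross-covariance matrix and $\hat C$ their cross-correlation matrix.

For $i\in\mathcal A$, the entry $\hat C_{ii}=1-e_i/(2v_i^2)$ is large by (4). Entries with both indices outside $\mathcal A$ are unchanged. Hence all large entries of $\hat C$ are diagonal. Write $\operatorname{off}(\cdot)$ for the off-diagonal part of a matrix. Lemma A.1 and (4) give

$$\|\operatorname{off}\tilde C\|_F^2\le\|\operatorname{off}\hat C\|_F^2\le(1-\theta)\Big(\sum_{i\in\mathcal A}\frac{e_i}{v_i^2}+\sum_{i\notin\mathcal A}g_i\Big)\le\frac{(1-\theta)\,g}{(1-\delta)(1-\gamma)^2}.\tag{5}$$

*Step 4: Mixing of the remainders.* We have

$$C-\tilde C=\mathbb E\big[(\xi-\tilde\xi)\zeta^\top\big]+\mathbb E\big[\tilde\xi(\zeta-\tilde\zeta)^\top\big].$$

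In the first matrix, only rows $i\in\mathcal A$ can be nonzero. The off-diagonal part of such a row has norm $\sup_Y\mathbb E[x_i(U_i)Y]$, where $Y=\sum_{j\ne i}\alpha_j\zeta_j$ and $|\alpha|\le1$. Each such $Y$ is centered and independent of $V_i$. Expanding its fourth moment shows that $\|Y\|_4\le M$. By (3) and Hölder's inequality,

$$\mathbb E[x_i(U_i)Y]=\mathbb E\big[(x_i(U_i)-x_i(V_i))Y\big]\le2\|m\|_4\sqrt{e_i}\,M\le\gamma\sqrt{e_i}.$$

In the second matrix, only columns $j\in\mathcal A$ can be nonzero. Here we use $Y=\sum_{i\ne j}\alpha_i\tilde\xi_i$, which is independent of $U_j$ and satisfies $\|Y\|_4\le2M$. The same argument bounds the off-diagonal part of column $j$ by $\gamma\sqrt{e_j}$. Thus

$$\|\operatorname{off}(C-\tilde C)\|_F\le2\gamma\sqrt{g/(1-\delta)}.$$

Combine this with (5). Since $\gamma\to0$ and $f'(\delta)\to1$, we can fix $\delta$ so that, for every $s$ and every coupling,

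$$f'(\delta)\,\|\operatorname{off}C\|_F^2\le(1-\theta/2)\,g.\tag{6}$$

*Step 5: Conclusion.* Let $o_i=\sum_{j\ne i}C_{ij}^2$. Jensen's inequality in an eigenbasis of $CC^\top$ gives $\Phi(\pi)\ge\sum_if(1-C_{ii}^2-o_i)$.

For $i\in\mathcal A$, the tangent to $f$ at $1-c_i^2\in[0,\delta]$ has slope between $1$ and $f'(\delta)$. The $i$th term is therefore at least $f(1-c_i^2)+g_i-f'(\delta)o_i$. For $i\notin\mathcal A$, it is at least $g_i-f'(\delta)o_i$, because $f(x)\ge x$. By (6),

$$\Phi(\pi)\ge\sum_{i\in\mathcal A}\Big(f(1-c_i^2)+\frac\theta2g_i\Big)+\sum_{i\notin\mathcal A}\frac\theta2g_i.\tag{7}$$

Put $\lambda=\theta\delta/2$. Each term of the first sum is at least $\Delta_{ii}$, and each term of the second exceeds $\lambda$. This proves (1).

Under the additional hypothesis, the two assignment problems in (1) have the same value and the same minimizers. The assignment couplings of these minimizers are therefore optimal.

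Conversely, let $\pi$ be optimal. By (7), the bijection chosen in Step 2 minimizes the left-hand side of (1), so $\Delta_{ii}<\lambda$ for all $i$. Each term of (7) must then equal $\Delta_{ii}$. This forces $i\in\mathcal A$, $c_i=c(P_i,Q_i)$ and $g_i=0$ for all $i$. By (4), $e_i=0$. Since $w_i$ is strictly increasing, $U_i=V_i$ almost surely, and $\pi$ is an assignment coupling. ∎

### A.2 Parametric Families

Under (F1)–(F3), the set $\{P_t:t\in T\}$ is regular. Let $\lambda$ be its constant from Theorem 3.3, and write $\Delta(a,b)=\Delta(P_a,P_b)$. We call $(t_i,t_{\sigma(i)})$ an *edge* of the bijection $\sigma$. Let $\Gamma(t)$ be the $L^2$ Gram matrix of the partial derivatives of $q_t$. By (F3), its eigenvalues lie in a fixed interval $[\gamma_0,\gamma_1]$ with $\gamma_0>0$.

**Lemma A.2.** *On $T\times T$ we have $\Delta(a,b)\asymp\min\{\Delta(a,b),\lambda\}\asymp|a-b|^2$. Near the diagonal, only the increasing coupling attains $c(P_a,P_b)$. Uniformly as $|a-b|\to0$,*

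$$\nabla_a\Delta(a,b)=-2\Gamma(a)(b-a)+o(|a-b|),$$

*and for $p=1$ we also have $\partial_b\partial_a\Delta(a,b)=-2\Gamma(a)+o(1)$.*

*Proof.* Since $x\le f(x)\le f(1)x$, we have $\Delta(a,b)\asymp\min_\pm W_2(P_a,\pm P_b)^2$. By (F2) and compactness, $W_2(P_a,-P_b)$ is bounded away from zero. The map $t\mapsto q_t\in L^2$ is an injective $C^1$ immersion of a compact convex set, so it is bi-Lipschitz. This proves the first two claims.

Near the diagonal, $c=\langle q_a,q_b\rangle$. Also $\langle\nabla q_a,q_a\rangle=0$, because $\|q_a\|_2=1$. Hence

$$\nabla_a\Delta=-2c\,f'(1-c^2)\,\langle\nabla q_a,q_b-q_a\rangle.$$

Expanding $q_b-q_a$ gives the third claim, and differentiating in $b$ gives the fourth. ∎

**Lemma A.3.** *For every $\beta>0$ there is $\tau>0$ such that, under the hypothesis of Theorem 4.1, every minimizer of the left-hand side of (1) has only edges shorter than $\beta$.*

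*Proof.* The two empirical distributions are within distance $2\tau$, so some bijection has total squared length at most $4\tau^2s$. By Lemma A.2, every minimizer has total squared length $\lesssim\tau^2s$.

Fix an integer $n>1/\beta$. The number of edges longer than $1/n$ is $\lesssim n^2\tau^2s$. If $\tau$ is small, then $s$ is large, and every ball of radius $1/n$ centered in $T$ contains $\gtrsim n^{-p}s$ parameters of $S_1$. For small enough $\tau$, every such ball thus contains the starting points of at least $n$ edges of length at most $1/n$.

Suppose that $(a,b)$ is an edge of length at least $\beta$. Choose distinct edges $(a_j,b_j)$, $1\le j<n$, of length at most $1/n$, with $a_j$ within $1/n$ of $a+\frac jn(b-a)$. Replace these edges and $(a,b)$ by

$$(a,b_1),\ (a_1,b_2),\ \dots,\ (a_{n-1},b).$$

The new edges have length $\lesssim1/n$ and total cost $\lesssim1/n$. The old ones had truncated cost $\gtrsim\beta^2$. For $n$ large in terms of $\beta$, this contradicts minimality. ∎

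*Proof of Theorem 4.1.* Choose $\beta$ so small that $|a-b|<\beta$ implies $\Delta(a,b)<\lambda$. The first claim follows from Lemma A.3 and Theorem 3.3. In particular, optimal assignments have only edges shorter than $\beta$.

Let $p=1$, and suppose that an optimal assignment has edges $(a,b)$ and $(a',b')$ with $a<a'$ and $b>b'$. Then $(a'-a)+(b-b')<2\beta$. For small $\beta$, Lemma A.2 shows that the mixed derivative of $\Delta$ is negative on $[a,a']\times[b',b]$. Integrating it gives

$$\Delta(a,b')+\Delta(a',b)<\Delta(a,b)+\Delta(a',b'),$$

a contradiction. So the assignment preserves order. By Lemma A.2, it has only one assignment coupling. ∎

### A.3 Recovery Thresholds

From now on the parameters are independent and uniform, and $1\le k\le\ell$. Define

$$D=\min_{\sigma:S_1\to S_2}\sum_{i\in S_1}|t_i-t_{\sigma(i)}|^2,\qquad M_a=\min_{\sigma:I_1\to I_2}\sum_{i\in I_1}|t_i-t_{\sigma(i)}|^a,$$

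where both minima are over bijections. Also put $r=\sqrt{\log(ek)/k}$ and $\nu=kr/\sqrt\ell$. Note that $\nu\to0$ if and only if $k=o(\ell/\log\ell)$.

We use the following classical estimates for matching two uniform samples of size $k$ (Ajtai et al., 1984; see Ledoux, 2017, for the upper bounds with general exponents):

$$\mathbb EM_1\gtrsim kr\ \text{ and }\ \mathbb EM_6\lesssim kr^6\quad(p=2),\qquad\mathbb EM_2\lesssim k^{1-2/p}\quad(p\ge3).\tag{8}$$

For $p=1$, we have $M_1\ge|\sum_{I_1}t_i-\sum_{I_2}t_i|$ and hence $\mathbb EM_1\gtrsim\sqrt k$.

**Lemma A.4.** *We have $\mathbb ED\lesssim k/\ell$ for $p=1$, $\mathbb ED\lesssim\nu+\nu^2$ for $p=2$, and $\mathbb ED\lesssim k^{1-2/p}$ for $p\ge3$.*

*Proof.* For $p\ge3$, fix all shared nodes and apply (8). For $p\le2$, we match the domain-specific parameters in pairs $(a_i,b_i)$ and connect each pair by a chain of shared parameters. Disjoint chains define a bijection that sends each point to its successor and fixes the unused shared nodes.

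*The case $p=1$.* Match in increasing order, and call the interval between $a_i$ and $b_i$ a *leg*. Let $J(x)$ be the number of legs covering $x$. Give each shared point $x$ with $J(x)>0$ to one of these legs, uniformly at random. The points given to a leg $L$ cut it into gaps.

Condition on the legs. For $x<y$ in $L$, the probability that $x$ and $y$ lie in the same gap is at most $\exp(-\mu\int_x^ydz/J(z))$, with $\mu=\ell$. Change variables by $dw=dx/J(x)$, and view $J$ as a function of $w$. Using $2J(w)J(w')\le J(w)^2+J(w')^2$, we get

$$\mathbb E\sum_{\text{gaps of }L}(\text{length})^2\le\iint e^{-\mu|w-w'|}J(w)J(w')\,dw\,dw'\le\frac2\mu\int J(w)^2\,dw=\frac2\mu\int_LJ(x)\,dx.\tag{9}$$

The sum over all legs is at most $(2/\mu)\int_0^1J(x)^2dx$. Now $J(x)$ is the absolute difference of two independent $\mathrm{Bin}(k,x)$ variables. Hence $\mathbb EJ(x)^2\le k/2$ and $\mathbb ED\le k/\ell$.

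*The case $p=2$.* Use a matching that attains $M_6$, and let $d_i=|a_i-b_i|$. Join $a_i$ to $b_i$ by a horizontal leg starting at $a_i$, followed by a vertical leg ending at $b_i$.

Cut the square into horizontal strips of height $h=1/\lceil\sqrt\ell\rceil$. Within each strip $S$, distribute those of the first $\lfloor\ell/2\rfloor$ shared points that fall in $S$ among the horizontal legs in $S$. We do this as above, according to their first coordinates. Then (9) holds with $\mu=\lfloor\ell/2\rfloor h\asymp\sqrt\ell$ and with the number $J_S(x)$ of legs in $S$ that cover $x$. Treat the vertical legs in the same way, using vertical strips and another $\lfloor\ell/2\rfloor$ shared points.

Each point is within $h$ of its leg. A step of a chain therefore has length at most $2h$ plus one gap, or $2h$ plus two gaps at the corner. The expected number of steps is $\lesssim k+\mu\,\mathbb E\sum_id_i\lesssim k+\mu kr$. Hence

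$$\mathbb ED\lesssim h^2(k+\mu kr)+\frac1\mu\,\mathbb E\sum_S\int J_S^2,\tag{10}$$

where $S$ ranges over strips of both directions. The first term is $\lesssim\nu^2+\nu$.

For horizontal strips, $\sum_S\int J_S^2$ is the total horizontal overlap of all ordered pairs of legs in a common strip. Charge each overlap to the index with the larger $d_i$. The total is then at most $2\sum_id_i\,n_i(2d_i)$, where $n_i(y)$ counts the points $a_j$ in the strip of $a_i$ at horizontal distance at most $y$ from $a_i$. Binomial moments give

$$\mathbb E\sum_in_i(y)^2\lesssim k(1+khy)^2.$$

Put $i$ in class $0$ if $d_i\le r$, and in class $j\ge1$ if $2^{j-1}r<d_i\le2^jr$. By (8), class $j$ has expected size $\lesssim k2^{-6j}$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_id_i\,n_i(2d_i)\lesssim\sum_{j\ge0}2^jr\cdot\sqrt k\,(1+kh2^jr)\cdot\sqrt k\,2^{-3j}\lesssim kr(1+khr).$$

The same bound holds for vertical strips, with the points $b_j$ in place of the $a_j$. So the last term of (10) is also $\lesssim\nu+\nu^2$. ∎

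Let $N_\sigma$ be the number of shared nodes with $\sigma(i)\ne i$.

**Lemma A.5.** *Let $\sigma$ be a random bijection whose total squared length is $\lesssim D$.*

1. *If $p=2$ and $\nu\to0$, or if $p\ge3$ and $k=o(\ell)$, then $\mathbb EN_\sigma=o(\ell)$.*
2. *If $p=1$, or if $p=2$ and $\nu\gtrsim1$, then $\mathbb EN_\sigma+k\gtrsim\ell$.*

*Proof.* Fix $\alpha>0$. The expected number of shared nodes with another parameter within $\alpha\ell^{-1/p}$ is $\lesssim\alpha^p\ell$. Any other shared node that moves contributes at least $\alpha^2\ell^{-2/p}$ to the squared length. Thus

$$\mathbb EN_\sigma/\ell\lesssim\alpha^p+\alpha^{-2}\ell^{2/p-1}\,\mathbb ED.$$

In part 1, the last term tends to zero by Lemma A.4, and $\alpha$ is arbitrary.

For part 2, follow $\sigma$ from each node of $I_1$ until it reaches $I_2$. These paths are disjoint and match $I_1$ to $I_2$, so $M_1$ is at most the total length of $\sigma$. Only $N_\sigma+k$ edges have positive length. Two applications of the Cauchy–Schwarz inequality give

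$$(\mathbb EM_1)^2\lesssim(\mathbb EN_\sigma+k)\,\mathbb ED.$$

By Lemma A.4 and the lower bounds on $\mathbb EM_1$, the quantity $\mathbb EN_\sigma+k$ is $\gtrsim\ell$ for $p=1$ and $\gtrsim\ell\nu/(1+\nu)$ for $p=2$. ∎

**Lemma A.6.** *If $\sigma$ is an optimal assignment, then $\mathbb EN_\sigma\gtrsim k$ for large $\ell$.*

*Proof.* Let $h=\ell^{-1/p}$ and $\alpha=\gamma_0/(8\gamma_1)$. Fix a finite $\alpha$-net of the unit sphere and a large constant $R\ge2$. Call a parameter $a$ of $I_1$ *isolated* if both of the following hold:

- for each $v$ in the net, some shared parameter lies within $\alpha h$ of $a+hv$;
- no other domain-specific parameter lies within $2Rh$ of $a$.

Suppose that $a$ is at distance at least $2h$ from the boundary. The first event holds if a fixed number of disjoint balls, each of volume $\asymp1/\ell$, all contain a shared point. Its probability is therefore bounded away from zero. The second event is independent of the first given $a$, and it has probability at least $(1-O(1/\ell))^{2k}\gtrsim1$. Hence the expected number of isolated parameters is $\gtrsim k$.

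Fix a small $\beta$. With probability tending to one, all edges of $\sigma$ are shorter than $\beta$, by the proof of Theorem 4.1. We claim that on this event every isolated $a$ has a moved shared node within distance $Rh$. These nodes are distinct for distinct $a$, so the claim proves the lemma.

Let $(a,b)$ be the edge starting at $a$. If $|a-b|\le Rh$, then $b$ belongs to a shared node, and that node is moved. Otherwise, let $v=(b-a)/|b-a|$ and choose a shared parameter $x$ with $|x-a-hv|\le2\alpha h$. By the mean value theorem and Lemma A.2, for small enough $\beta$,

$$\Delta(a,b)-\Delta(x,b)\ge\gamma_0h|b-a|-8\gamma_1h^2\ge(\gamma_0R-8\gamma_1)h^2.$$

For large $R$, this exceeds $\Delta(a,x)\lesssim h^2$. If $x$ were fixed, replacing $(a,b),(x,x)$ by $(a,x),(x,b)$ would lower the cost. So $x$ is moved. ∎

*Proof of Theorem 4.3.* The hypothesis of Theorem 4.1 holds with probability tending to one. Hence $\mathbb EF=1-\mathbb EN_\sigma/\ell+o(1)$ for an optimal assignment $\sigma$. By Lemma A.2, its total squared length is $\lesssim D$.

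Let $p=1$. Under the order-preserving assignment, a shared node is fixed exactly when equally many parameters of $I_1$ and of $I_2$ lie below its own. The number of domain-specific parameters below it is uniform on $\{0,\dots,2k\}$ and independent of the order of their domain labels. The probability of being fixed is therefore

$$\frac1{2k+1}\sum_{j=0}^k\frac{\binom{2j}j\binom{2k-2j}{k-j}}{\binom{2k}k}=\frac{4^k}{(2k+1)\binom{2k}k}=\prod_{j=1}^k\frac{2j}{2j+1}.$$

For $p\ge2$, sufficiency is Lemma A.5(1). For necessity, pass to a subsequence with $\nu\gtrsim1$ if $p=2$, or with $k\gtrsim\ell$ if $p\ge3$. In both cases $\mathbb EN_\sigma+k\gtrsim\ell$, where for $p=2$ we use Lemma A.5(2). Lemma A.6 then gives $\mathbb EN_\sigma\gtrsim\ell$. ∎

*Proof of Theorem 4.5.* Both vectors are centered with identity covariance. Expanding the square gives the standard identity

$$\mathrm{GW}(\pi)=2\,\mathbb E\big(|\xi|^2-|\zeta|^2\big)^2+8\big(s-\|C\|_F^2\big).$$

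Couple the coordinates increasingly along a bijection that attains $D$. Then $|\xi|^2-|\zeta|^2$ is a sum of independent centered terms. By (F3), the term of an edge $(a,b)$ has variance $\|q_a^2-q_b^2\|_2^2\lesssim|a-b|^2$. Also $s-\|C\|_F^2\lesssim D$ for this coupling. Hence $\min\mathrm{GW}\lesssim D$.

Now let $C$ belong to a minimizer, and let $\sigma$ pass through its large entries. Lemmas A.2 and A.1 give

$$\sum_i|t_i-t_{\sigma(i)}|^2\lesssim\sum_i\big(1-C_{i\sigma(i)}^2\big)\le\frac{s-\|C\|_F^2}{\theta}\lesssim D.$$

For a moved shared node, $C_{ii}^2\le1-C_{i\sigma(i)}^2$. For a fixed shared node, $1-C_{ii}\lesssim1-C_{ii}^2$, because $1+C_{ii}\ge\frac12W_2(P_{t_i},-P_{t_i})^2\gtrsim1$. Therefore

$$\big|1-\bar\rho-N_\sigma/\ell\big|\lesssim D/\ell+\sqrt{D/\ell}.$$

By Lemma A.4, the right-hand side has expectation $o(1)$. Since $k=o(\ell)$, both directions follow from Lemma A.5, applied along subsequences where necessary. ∎

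## B Discussion of the Assumptions

**Example B.1** (Families satisfying (F1)–(F3)). Let $z(u)$ be the standard normal quantile function, and let $E(u)=-\log(1-u)$. Consider the standardized versions of the quantile functions

$$h_t=e^{tz},\qquad h_t=E^{\,t},\qquad h_t=E+\sum_{j=1}^pt_jE^{\,j+1}.$$

The first two are the log-normal and Weibull families, with $t$ in a compact interval in $(0,\infty)$. In the third, $t\in[1,2]^p$. We rescale each parameter set to $T$.

In each case $|\nabla_t\log h_t'|\lesssim\omega$, which gives (F1). The distributions are bounded below and unbounded above, and distinct $h_t$ are not affinely related. This gives (F2). Differentiability in $L^4$ follows from dominated convergence, and the functions $1,h_t,\partial_1h_t,\dots,\partial_ph_t$ are linearly independent. This gives (F3).

**Example B.2** (Assignments are not always optimal). The truncation in Theorem 3.3 cannot be dropped. Let $s=2$, let the $\xi_i$ be random signs, and let the $\zeta_j$ take the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. Pairing coordinates gives two canonical correlations equal to $\mathbb E|\zeta_1|=1/\sqrt2$.

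After a rotation by $45^\circ$, the vector $\xi$ is uniform on the four points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. We can generate this rotated vector from $\zeta$ by keeping one uniformly chosen nonzero coordinate, or by choosing one of the four points uniformly if $\zeta=0$. The cross-covariance matrix is then $\frac34I$. Since $3/4>1/\sqrt2$, this coupling has smaller loss than every assignment.

The strict inequality persists under small $W_2$-perturbations of the four distributions. It therefore also holds for distributions that satisfy (C1) and have smooth positive densities and finite fourth moments. Any finite set of such distributions is regular.
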